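# The Price of Certification: Small Robust Networks with No Small Certifiable Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Most scalable deterministic certificates of $\ell_\infty$ robustness use a Lipschitz architecture, interval bound propagation, or a local convex relaxation. Universal approximation theorems show that a robust classifier can be rewritten so that these certificates succeed, but the rewritten network is exponentially large. Whether a small robust network always has a small certifiable replacement has remained open.

We show that it does not, and that the loss in radius is polynomial in the input dimension $d$. We give a classification problem on $[-1,1]^d$ that a $1$-Lipschitz ReLU network of polynomial size and depth $O(\log^2 d)$ solves with constant robust radius. Consider any network of polynomial size and polylogarithmic depth, with polynomially bounded weights and inverse margin. On this problem its Lipschitz-certified and interval-certified accuracies are at most $1/2+o(1)$ beyond radius $\widetilde O(d^{-1/2})$. For the optimal single-neuron relaxation, and for a general class of multi-neuron relaxations, the same holds beyond radius $\widetilde O(d^{-1/3})$. The lower bounds are unconditional.

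## 1 Introduction

Small changes to an input can alter the prediction of a neural network, and much effort has gone into building networks for which this provably cannot happen. Formally, a classifier $F:[-1,1]^d\to\mathbb R$ is robust with radius $r$ at a point $y$ with label $b\in\{\pm1\}$ if
$$bF(x)>0\quad\text{whenever }\|x-y\|_\infty<r. \tag{1}$$
Checking (1) exactly is intractable in general, so certified defenses use sufficient conditions. Lipschitz architectures such as GroupSort networks [1], $\ell_\infty$-distance networks [2] and SortNets [3] make every layer nonexpansive. Interval bound propagation (IBP) carries an interval through each neuron [4]. Convex relaxations replace each neuron, or each small group of neurons, by a convex set [5, 6].

These conditions can fail on a robust network. For example, $\mathrm{ReLU}(x)-\mathrm{ReLU}(x)+r/2$ is a positive constant, but IBP on $[-r,r]$ returns $[-r/2,3r/2]$. This failure disappears when the network is rewritten. Certified training relies on finding a form that the verifier can handle, and universal approximation theorems guarantee that one exists [1, 2, 7, 8]. However, their constructions are exponential in $d$. Wang et al. [8] asked whether this cost can be avoided, and proved that *finding* an interval approximator is computationally hard. Their result leaves open whether a small certifiable network *exists*.

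**Our contribution.** We study two questions: 1) if a small network is robust on a distribution, is some small network certifiably robust on it? and 2) if not, how much of the radius must be given up?

- **A robustly easy problem.** We define a distribution from a linear code. A small ReLU network classifies it with any radius below $1/6$ and exponentially small error.

- **Lipschitz architectures and IBP lose a factor of about $\sqrt d$.** With depth $D$ and fan-in $W$, Lipschitz certification is no better than guessing beyond radius $O(\sqrt{D\log(dDW)/d})$. A similar bound holds for IBP. At constant radius and depth, a Lipschitz architecture needs fan-in $2^{\Omega(d)}$, which is optimal.

- **Convex relaxations lose a factor of about $d^{1/3}$.** This holds even if the neurons compute arbitrary functions of the input and the verifier knows the exact joint range of every small group of them.

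To our knowledge, these are the first superpolynomial size lower bounds for these certificates on a problem that a small network solves robustly.

### 1.1 Related work

**Expressivity of certified networks.** Zhang et al. [3] showed that norm-bounded networks with elementwise activations can be limited to radius $O(1/d)$, and proved depth lower bounds for MaxMin networks. Architectures with general order statistics escape those results, but are covered by ours. Mirman et al. [9] and Baader et al. [10] showed that interval and single-neuron analyses cannot always be exact. Salman et al. [5] identified the optimal single-neuron relaxation and measured its gap on trained networks. Our bounds allow the network to be designed for the verifier.

**Other costs of robustness.** Randomized smoothing faces a $d^{-1/2}$ barrier for $\ell_\infty$ certificates [11, 12]. Robustness itself can require large networks [13] or hard computations [14], and the constructions in [14] also use codes. In our problem robustness is cheap, and only its certification is expensive.

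**Techniques.** We use the rectangle argument of Karchmer and Wigderson [15]. Monotone complexity has been applied to monotone networks [16] and to hazard-free circuits [17], which are a Boolean analogue of IBP. Strongly exponential monotone formula bounds [18] and monotone hardness of linear equations [19] are known. Those Boolean results do not address a certified radius that is a vanishing fraction of the true one. Our truncated noise kernel is a form of pseudo-calibration [20], and the use of low-degree approximations against convex relaxations follows [21, 22]. Chen et al. [23] showed that symmetric noise brings a median close to a mean, and we need a deterministic version of that fact.

## 2 Certified networks and a robustly easy problem

All proofs are in Appendices A–F. We work under the following assumptions.

**A1:** $d\ge40$, and $\mathcal C\subseteq\{\pm1\}^d$ is a binary linear code with $|\mathcal C|\le2^{d/2}$ and dual distance greater than $d/10$.

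**A2:** The label is uniform on $\{\pm1\}$. Negative examples follow the uniform distribution $\mu$ on $\Omega=[-1,1]^d$. Positive examples follow the law $\nu$ of $(c_1U_1,\dots,c_dU_d)$, where $c$ is uniform on $\mathcal C$ and the $U_i$ are uniform on $[0,1]$, all independently.

Such a code exists by the Gilbert–Varshamov bound applied to its dual. Put $t=\lfloor d/20\rfloor\ge d/40$. Then any $2t$ coordinates have the same joint law under $\nu$ as under $\mu$.

**Notations:** Distances are in $\ell_\infty$, and $a_+=\max(a,0)$. The letters $C,c$ in estimates denote positive absolute constants that may change from line to line. The *certified accuracy* of a method is the probability that it certifies the true label of a random example.

The distance to the support of $\nu$ is
$$\rho(x)=\min_{c\in\mathcal C}\max_i(-c_ix_i)_+. \tag{2}$$

**Proposition 1.** *The function $\rho$ is $1$-Lipschitz. It is computed exactly by a ReLU network of polynomial size and depth $O(\log^2d)$ with bounded integer weights. It vanishes on the support of $\nu$, and $\mu(\rho\le1/3)\le0.95^d$.*

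Thus $1/6-\rho$ is robust with any radius below $1/6$, except with probability at most $0.95^d$.

### 2.1 Limits of Lipschitz and interval certificates

In this section a network is an acyclic circuit of depth $D$ and fan-in at most $W$, with three kinds of units:

- affine units $\beta+\sum_jw_jv_j$;
- activations $\psi(v_1)$, with $\psi$ nondecreasing and $1$-Lipschitz;
- order statistics of $v_1,v_2,\dots$.

This includes ReLU networks and the architectures of [1, 2, 3], with a constant-factor increase in depth.

The *layerwise Lipschitz bound* $\lambda$ equals $1$ at inputs, $\sum_j|w_j|\lambda(v_j)$ at affine units, and $\max_j\lambda(v_j)$ at other units. We assume $\lambda(F)>0$. The *Lipschitz certificate* succeeds at $(y,b)$ if $bF(y)\ge\lambda(F)r$.

IBP assigns to each unit $v$ an interval $[-v^-(z),v^+(z)]$, where $z\in[-1,1]^{2d}$ describes the input box. The rules are:

- For inputs, $x_i^+=z_i$ and $x_i^-=z_{d+i}$.
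- For affine units, $v^\pm=\pm\beta+\sum_j|w_j|\,v_j^{\pm\operatorname{sign}w_j}$.
- For activations, $v^+=\psi(v_1^+)$ and $v^-=-\psi(-v_1^-)$.
- If $v$ is the $k$th largest of the $v_j$, then $v^+$ is the $k$th largest of the $v_j^+$, and $v^-$ is the $k$th smallest of the $v_j^-$.

The box of radius $r$ around $y$, clipped to $\Omega$, is described by
$$z_r(y)=\big(\min(y+r,1),\ \min(-y+r,1)\big).$$
IBP certifies $(y,b)$ *with relative margin $\varepsilon$* if $F^{-b}(z_r(y))\le-\varepsilon\lambda(F)$.

**Theorem 1.** *Let $0<r,\varepsilon\le1$. For every network, the IBP-certified accuracy at radius $r$ with relative margin $\varepsilon$ is at most*
$$\frac12+\Big(\frac{2DW}{\varepsilon}\Big)^{CD}e^{-r^2d/120}.$$

If the depth is polylogarithmic, and the size, weights and inverse output margin are polynomial, then $\log(1/\varepsilon)$ is polylogarithmic. The second term then vanishes at a radius $\widetilde O(d^{-1/2})$. Lipschitz certificates need no assumption on weights or margins.

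**Theorem 2.** *Let $r_0=C\sqrt{D\log(dDW)/d}$. Every network $F$ satisfies the following.*

*(a) Its Lipschitz-certified accuracy at any radius $r\ge r_0$ is at most $1/2+1/d$.*

*(b) $|\mathbb E_\nu F-\mathbb E_\mu F|\le2r_0\lambda(F)$. In particular, if $|F-\rho|\le1/10$ on $\Omega$, then $\lambda(F)\ge c/r_0$.*

By (b), the universality theorems of [1, 2] cannot be made efficient at polylogarithmic depth. This remains so if the approximating network is allowed a layerwise bound of $d^{0.49}$ instead of $1$.

### 2.2 Tightness of the analysis

Formula (2) is a constant-depth network with $\lambda=1$ and fan-in $2^{O(d)}$. Hence Theorem 2 has the right exponential order at constant radius and depth. At polynomial size, an inverse polynomial radius is attainable.

**Proposition 2.** *Some network of polynomial size and depth $O(\log^2d)$ has Lipschitz-certified accuracy at least $1-0.95^d$ at radius $1/(12d+12)$.*

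## 3 Two uses of noise

The first use of noise removes the affine units. Once each input is replaced by a uniformly spread cloud of copies, a weighted mean becomes a median, up to a small error. Chen et al. [23] prove a statement of this kind for the expected median under smooth symmetric noise.

**Theorem 3.** *Let $p_1,\dots,p_W>0$ sum to $1$, and let $M\ge W$ be an integer. For $a\in[-1,1]^W$, let $\theta(a)$ be the $3M$-th smallest of the at most $6M$ numbers*
$$a_j-3+\frac{i}{p_jM},\qquad 1\le j\le W,\quad1\le i\le\lfloor6p_jM\rfloor.$$
*Then $0\le\theta(a)-\sum_jp_ja_j\le W/M$.*

Theorem 3 turns interval propagation into a formula of minima and maxima. Such a formula separates two sets only by cutting their product into rectangles, each separated in one coordinate.

The second use of noise makes the two classes appear close. Let $\operatorname{fold}:\mathbb R\to[-1,1]$ have period $4$, with $\operatorname{fold}(x)=x$ on $[-1,1]$ and $\operatorname{fold}(x)=2-x$ on $[1,3]$. For a noise vector $\xi$ with iid centered uniform or Gaussian coordinates, let
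$$Tg(x)=\mathbb E\,g(\operatorname{fold}(x+\xi)).$$
Let $V_m\subseteq L^2(\mu)$ be the span of the functions of at most $m$ coordinates, and let $g^{\le m}$ be the orthogonal projection of $g$ onto $V_m$. Define
$$\langle f,g\rangle=\mathbb E_\nu\big[f\cdot(Tg)^{\le t}\big].$$

**Theorem 4.** *Let $A,B\subseteq\Omega$ be Borel sets.*

*(a) For either noise, $\langle1_A,1_B\rangle\ge\frac12(\nu(A)+\mu(B)-1)$.*

*(b) Let the noise be uniform on $[-r,r]$ with $r\le1$. If some coordinate $i$ satisfies $|x_i-y_i|>r$ for all $x\in A$ and $y\in B$, then $|\langle1_A,1_B\rangle|\le e^{-r^2t/3}$.*

*(c) Let the noise be Gaussian with standard deviation $\sigma\le1$. Let $s\ge1$ be an integer with $\sigma^3t\ge Cs^{11/2}$. Then $\langle f,g\rangle\ge-13e^{-s}$ for all Borel $f,g:\Omega\to[0,1]$.*

By Proposition 1, no coupling of $\nu$ and $\mu$ keeps the two points close. Theorem 4 gives a signed coupling that behaves like one on rectangles.

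## 4 Limits of convex relaxations

We describe a general verifier. Let $\varphi=(\varphi_1,\dots,\varphi_n)$ be Borel functions on $\Omega$, each with range of diameter at most $\Lambda$. Assume $\varphi_i(x)=x_i$ for $i\le d$ and $\varphi_n=F$. These functions represent the inputs, pre-activations, activations and output, but we do not restrict how they are computed.

The *$k$-local relaxation with tolerance $\varepsilon$* starts from
$$K_0=\{v\in\operatorname{aff}\varphi(\Omega):\ |v_i-y_i|\le r\text{ for }i\le d\}.$$
In each round it forms, for all $I\subseteq\{1,\dots,n\}$ with $1\le|I|\le k$,
$$
\begin{aligned}
G_{I,\ell}&=\{p\in\varphi_I(\Omega):\ \operatorname{dist}(p,(K_\ell)_I)\le\varepsilon\},\\
K_{\ell+1}&=\{v\in K_\ell:\ \operatorname{dist}(v_I,\operatorname{conv}G_{I,\ell})\le\varepsilon\text{ for all }I\}.
\end{aligned}
$$
A subscript $I$ denotes projection onto those coordinates. After $R\ge1$ rounds, it certifies $(y,b)$ if $bv_n\ge\varepsilon$ throughout $K_R$.

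The verifier is sound, since every $K_\ell$ contains $\varphi(x)$ for all $x\in\Omega$ within distance $r$ of $y$. It uses all valid affine equations. Up to the tolerance, it also uses the convex hull of every group of $k$ values, given the bounds derived so far. This is the principle behind multi-neuron verifiers such as [6].

**Theorem 5.** *Let $0<\varepsilon\le r\le1$. For every $\varphi$, the accuracy certified by $R$ rounds of the $k$-local relaxation is at most*
$$\frac12+\Big(\frac{n\Lambda}{\varepsilon}\Big)^{CkR}\exp\big(-c(r^3d)^{1/7}\big).$$

For single neurons, the tolerance can be replaced by an output margin. Consider a layered network with $h^0=x$, pre-activations $z^\ell$ affine in $h^{\ell-1}$, activations $h^\ell=\psi(z^\ell)$, and output $F=z^{D+1}$. Assume that $\psi$ is $1$-Lipschitz and that all weight rows have $\ell_1$ norm at most $w\ge1$.

The *optimal single-neuron relaxation* [5] starts from the clipped input box and proceeds layer by layer. It computes the exact range $[l,u]$ of each pre-activation over the relaxation of the earlier layers. It then replaces the neuron by the convex hull of the graph of $\psi$ over $[l,u]$. This relaxation dominates IBP and linear bound propagation methods such as CROWN and DeepPoly [5].

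**Theorem 6.** *Let $0<r,\gamma\le1$, and let $n$ be the total number of inputs, pre-activations and activations. The accuracy that the optimal single-neuron relaxation certifies at radius $r$ with output margin $\gamma$ is at most*
$$\frac12+\exp\Big(CD^2\log(2w)+CD\log\frac{n}{\gamma r}-c(r^3d)^{1/7}\Big).$$

**Remark on the parameters:** Suppose that $k,R,D$ are polylogarithmic, and that $n,\Lambda,w,1/\varepsilon,1/\gamma$ are at most quasi-polynomial. Then both bounds become $1/2+o(1)$ at a radius $\widetilde O(d^{-1/3})$.

## 5 Conclusion and discussion

A small robust network need not have a small certifiable replacement of moderate depth, even when the radius may shrink by a power of the dimension. The result is asymptotic and concerns a constructed distribution. It does not determine the loss on natural data. Three questions remain.

**What is the exact exponent?** For Lipschitz certificates at polynomial size and polylogarithmic depth, the best radius on our problem lies between $\Omega(1/d)$ and $\widetilde O(d^{-1/2})$. The weaker exponent $1/3$ for convex relaxations comes from the $L^4$ approximation in Appendix C.

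**Can very deep networks help?** Theorem 2 gives no information once $D\log(dDW)$ is of order $d$. Removing this restriction would require an argument for circuits rather than formulas.

**What about stronger verifiers?** We do not treat global semidefinite relaxations or branch and bound. For the former, a natural first step is a matrix-valued version of Theorem 4(c).

## A Proof of Propositions 1 and 2

**Proposition 1.** The Lipschitz property and the vanishing on the support of $\nu$ follow from (2). A union bound gives
$$\mu(\rho\le1/3)\le|\mathcal C|(2/3)^d\le0.95^d.$$

For $\tau\ge0$, we have $\rho(x)>\tau$ exactly when no codeword agrees with the signs of all coordinates with $|x_i|>\tau$. This says that a linear system over $\mathbb F_2$, specified by the $2d$ bits $1[\pm x_i>\tau]$, is inconsistent. Rank over $\mathbb F_2$ has fan-in-two Boolean circuits of polynomial size and depth $O(\log^2d)$ [24]. So such a circuit $Q$ computes $1[\rho(x)>\tau]$ from these bits.

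Sort the $|x_i|$ as $a_1\ge\dots\ge a_d$ with Batcher's sorting network, which has depth $O(\log^2d)$. Put $a_{d+1}=0$ and $\Delta_j=a_j-a_{j+1}$. The bits are constant for $\tau\in[a_{j+1},a_j)$, so
$$\rho(x)=\int_0^\infty1[\rho(x)>\tau]\,d\tau=\sum_{j=1}^d\Delta_j\,Q\big((1[\pm x_i>a_{j+1}])_{i,\pm}\big).$$
Moreover,
$$\Delta_j\,1[\pm x_i>a_{j+1}]=\min\{\Delta_j,(\pm x_i-a_{j+1})_+\}.$$
Run $Q$ on these scaled bits, with AND, OR and NOT replaced by $\min$, $\max$ and $v\mapsto\Delta_j-v$. This computes the $j$th summand exactly. Each operation takes a constant number of ReLU units with bounded integer weights. ∎

**Proposition 2.** We take a median over shifted thresholds, as in [25]. Let $\delta=1/(12d+12)$ and $\tau_m=2m\delta<1/3$ for $1\le m\le2d+1$. Let $F_m$ be the circuit $Q$ run on the real inputs $\pm x_i-\tau_m$, with gates $\min$, $\max$ and negation. Then $\lambda(F_m)=1$.

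Suppose that every $|x_i|$ is at distance at least $\delta$ from $\tau_m$. Then every wire has magnitude at least $\delta$ and its sign gives its Boolean value. So $|F_m(x)|\ge\delta$, and $F_m(x)>0$ exactly when $\rho(x)>\tau_m$.

Each coordinate spoils at most one $m$, so at least $d+1$ indices are unspoiled. Hence $F=-\operatorname{median}_mF_m$ is at least $\delta$ when $\rho=0$, and at most $-\delta$ when $\rho>1/3$. ∎

## B Proof of Theorem 3

Put $\bar a=\sum_jp_ja_j$. For $\tau\in[-2,2]$, the number of listed values that are at most $\tau$ is
$$\sum_j\lfloor p_jM(\tau-a_j+3)\rfloor\ \in\ \big(M(\tau-\bar a+3)-W,\ M(\tau-\bar a+3)\big].$$
This is less than $3M$ for $\tau<\bar a$, and greater than $3M$ at $\tau=\bar a+W/M$. ∎

## C Proof of Theorem 4

Unmarked norms are with respect to $\mu$. The functions $e_0=1$ and $e_j(x)=\sqrt2\cos(\pi j(x+1)/2)$ form an orthonormal basis on $[-1,1]$ and are unchanged by folding. Their products $e_\omega$, for $\omega\in\mathbb N_0^d$, are eigenfunctions of $T$ with eigenvalues $\prod_i\mathbb E\cos(\pi\omega_i\xi_i/2)$. The space $V_m$ is the closed span of the $e_\omega$ with $|\operatorname{supp}\omega|\le m$.

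Since $\nu$ and $\mu$ agree on any $2t$ coordinates,
$$\mathbb E_\nu p=\mathbb E_\mu p\quad\text{and}\quad\mathbb E_\nu p^2=\mathbb E_\mu p^2\qquad(p\in V_t). \tag{3}$$

Let $\kappa$ be the bounded symmetric kernel of the one-dimensional noise operator with respect to the uniform probability measure. Then
$$\langle f,g\rangle=\mathbb E_{x\sim\nu,\,y\sim\mu}[f(x)\Phi(x,y)g(y)],\qquad\Phi(x,y)=\sum_{|S|\le t}\prod_{i\in S}(\kappa(x_i,y_i)-1). \tag{4}$$
Indeed, the term for $S$ is the kernel of $T$ restricted to the $e_\omega$ with support $S$.

### C.1 Proof for (a)

Put $\alpha=\nu(A)$ and $\beta=\mu(B)$. By (3), under $\nu$ the function $(T1_B)^{\le t}$ has mean $\beta$ and variance at most $\beta(1-\beta)$. Cauchy–Schwarz and the AM–GM inequality give
$$\langle1_A,1_B\rangle\ge\alpha\beta-\sqrt{\alpha\beta(1-\alpha)(1-\beta)}\ge\frac{\alpha\beta-(1-\alpha)(1-\beta)}2=\frac{\alpha+\beta-1}2.$$

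### C.2 Proof for (b)

Folding is $1$-Lipschitz, so $\kappa(x_i,y_i)=0$ on $A\times B$. There, the terms of (4) for $S\not\ni i$ and $S\cup\{i\}$ cancel whenever $|S|<t$. Only the sets $S\not\ni i$ of size exactly $t$ remain.

Let $\Pi$ project onto the $e_\omega$ with these supports. By (3),
$$|\langle1_A,1_B\rangle|=|\mathbb E_\nu[1_A\,\Pi T1_B]|\le\|\Pi T1_B\|_2\le\Big(\sup_{j\ge1}\Big|\frac{\sin(\pi jr/2)}{\pi jr/2}\Big|\Big)^t.$$
The function $\sin\theta/\theta$ decreases on $(0,\pi/2]$, and its absolute value is at most $2/\pi$ afterwards. So the supremum is attained at $j=1$. Finally, $\sin\theta/\theta\le e^{-\theta^2/6}$ on this interval, and $\pi^2/24>1/3$.

### C.3 Proof for (c)

Put $u=Tg+e^{-s}$ and $h=\sqrt u\le\sqrt2$. Through folding, both are smooth periodic functions on $\mathbb R^d$. We will approximate $h$ in $L^4$ by an element of $V_{\lfloor t/2\rfloor}$.

**Step 1: derivatives of $h$.** Write $|\cdot|$ for the Hilbert–Schmidt norm of a tensor, and let $G=g\circ\operatorname{fold}+e^{-s}$. For a standard Gaussian vector $Z$ and the Hermite tensor $H_j$,
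$$\nabla^ju(x)=\sigma^{-j}\,\mathbb E[G(x+\sigma Z)H_j(Z)].$$
Pairing $H_j(Z)$ with a symmetric unit tensor gives a polynomial of degree $j$ with second moment $j!$. Gaussian hypercontractivity [26] states that $\|P\|_p\le(p-1)^{j/2}\|P\|_2$ for polynomials $P$ of degree $j$ and $p\ge2$.

Take $p=s+1$, with conjugate exponent $p'$. Since $e^{-s}\le u$ and $G\le2$, the Gaussian $L^{p'}$ norm of $G(x+\sigma Z)$ is at most $u(x)(2/u(x))^{1/p}\le e\,u(x)$. Hölder's inequality now gives
$$|\nabla^ju|\le u\,j!\,a^j\quad(j\ge1),\qquad a=e\sqrt s/\sigma.$$

At a fixed point, put $c_j=|\nabla^jh|/(j!\,h)$. Apply the Leibniz rule to $h^2=u$. Symmetrization does not increase the norm, so
$$2c_j\le a^j+\sum_{0<i<j}c_ic_{j-i}.$$
The sums $P_J=\sum_{j=1}^Jc_j(2a)^{-j}$ therefore satisfy $2P_J\le1+P_{J-1}^2$. By induction $P_J\le1$, and thus
$$|\nabla^jh|\le\sqrt2\,j!\,(2a)^j. \tag{5}$$

**Step 2: an approximation bound in $L^4$.** Let $N=\sum_i(\mathrm{Id}-\mathbb E_i)$, where $\mathbb E_i$ averages over coordinate $i$. Then $Ne_\omega=|\operatorname{supp}\omega|\,e_\omega$, and $e^{-\tau N}$ is a Markov operator for $\tau\ge0$. We claim that for bounded real $v$, integers $m\ge1$ and $0<\tau\le9$,
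$$\inf_{q\in V_m\cap L^4}\|e^{-\tau N}v-q\|_4\le\|v\|_4\,e^{-m\tau^{3/2}/11}. \tag{6}$$
The argument follows the estimates for tail spaces in [28, 29].

First, $e^{-zN}$ is a contraction on complex $L^4$ when $|\arg z|\le\pi/3$. This is a case of [27], and can be checked directly. For $v_\tau=e^{-\tau e^{i\theta}N}v$,
$$\frac{d}{d\tau}\|v_\tau\|_4^4=-2\sum_j\operatorname{Re}\Big(e^{i\theta}\,\mathbb E\big[(X-X_j)\,\overline{(|X|^2X-|X_j|^2X_j)}\big]\Big).$$
Here $X=v_\tau(x)$, and $X_j$ is the value after resampling coordinate $j$. With $\delta=X-X_j$ and $Y_\zeta=X_j+\zeta\delta$, the bracket equals
$$\int_0^1\big(2|Y_\zeta|^2|\delta|^2+\overline{Y_\zeta}^{\,2}\delta^2\big)\,d\zeta.$$
The integrand is a nonnegative multiple of some $2+e^{i\phi}$, so it lies in the convex cone $|\arg|\le\pi/6$. Hence the derivative is nonpositive for $|\theta|\le\pi/3$.

Now normalize $\|v\|_4=1$. Let $\chi\in L^{4/3}$ have norm $1$ and annihilate $V_m\cap L^4$. The function
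$$\Psi(z)=\mathbb E_\mu[\chi\,e^{-zN}v]$$
is a linear combination of the $e^{-jz}$ with $m<j\le d$. It is bounded by $1$ on the sector $|\arg z|\le\pi/3$.

The sector contains the segment $\operatorname{Re}z=2$, $|\operatorname{Im}z|\le\pi$. The maximum principle in the variable $e^{-z}$ therefore gives
$$|\Psi(z)|\le e^{-m(\operatorname{Re}z-2)}\qquad(\operatorname{Re}z\ge2).$$
Consider $\Psi(z)\exp(mz^{3/2}/11)$ on the part of the sector with $|z|\le9$. On the two rays, its modulus is at most $1$ because $\operatorname{Re}z^{3/2}=0$. On the arc, its modulus is at most $e^{-5m/2+27m/11}\le1$. Thus $|\Psi(\tau)|\le e^{-m\tau^{3/2}/11}$, and (6) follows by Hahn–Banach duality.

**Step 3: approximation of $h$.** Set
$$\tau=\frac{e^{-3}}{16s^2a^2}=\frac{e^{-5}\sigma^2}{16s^3},\qquad L=\mathrm{Id}-e^{-\tau N}.$$
Then $h=L^sh+e^{-\tau N}v$, where $v=\sum_{j<s}L^jh$ satisfies $\|v\|_\infty\le2^s\sqrt2$.

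Since $|\operatorname{supp}\omega|\le(\pi/2)^2\|\omega\|_2^2$, Parseval's identity and (5) give
$$\|L^sh\|_2\le\tau^s\|N^sh\|_2\le\tau^s\big\||\nabla^{2s}h|\big\|_2\le\sqrt2\,(16\tau s^2a^2)^s=\sqrt2\,e^{-3s}.$$
Also $\|L^sh\|_\infty\le2^s\sqrt2$. Interpolating, $\|L^sh\|_4\le\sqrt2\,e^{-s}$.

Take $m=\lfloor t/2\rfloor$. The hypothesis on $\sigma^3t$ gives $m\tau^{3/2}\ge22s$. Applying (6) to $v$, we obtain a real $q\in V_m$ with $\|h-q\|_4\le3e^{-s}$. Consequently,
$$\|h^2-q^2\|_2\le3e^{-s}(2\sqrt2+3e^{-s})\le12e^{-s}.$$

Since $q^2\in V_t$,
$$(Tg)^{\le t}=q^2-e^{-s}+(h^2-q^2)^{\le t}.$$
By (3), the last term has norm at most $12e^{-s}$ in $L^2(\nu)$. Multiplying by $f$ and integrating against $\nu$ proves (c). ∎

## D Proof of Theorems 1 and 2

**Theorem 1.** A *formula* will mean a tree of binary minima, binary maxima and arbitrary nondecreasing unary maps, whose leaves are coordinates of $z$. Majority on $m$ bits has a monotone Boolean formula of size $m^{O(1)}$ [30]. By padding, so does every threshold function. Since $\min$ and $\max$ commute with thresholding, every order statistic of $m$ reals has a formula with $m^{O(1)}$ leaves.

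Let $M=\lceil DW/\varepsilon\rceil$. For each function $V=v^\pm$ at depth $\ell$, we construct a formula $\widetilde V$ with
$$V\le\widetilde V\le V+\lambda(v)\,\ell W/M. \tag{7}$$
Activations and order statistics preserve this bound, because they are monotone and nonexpansive. Units with $\lambda(v)=0$ are constant and need one leaf.

For an affine unit, let $V_j$ be the functions on which $V$ depends. Each $V_j$ is $\lambda(v_j)$-Lipschitz. After dropping the terms with $p_j=0$, we can write
$$V=V(0)+\lambda(v)\sum_jp_ja_j,\qquad p_j=\frac{|w_j|\lambda(v_j)}{\lambda(v)},\qquad a_j=\frac{V_j-V_j(0)}{\lambda(v_j)}\in[-1,1].$$
Replace the mean by the order statistic $\theta$ of Theorem 3, and replace each $V_j$ by $\widetilde V_j$. Since $\theta$ is monotone and nonexpansive, (7) follows.

For $F^+$ this gives a formula $H$ with $F^+\le H\le F^++\varepsilon\lambda(F)$. Its number of leaves is $L\le(2DW/\varepsilon)^{CD}$. Let
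$$A=\{x:F(x)>0\},\qquad B=\{y:F^+(z_r(y))\le-\varepsilon\lambda(F)\}.$$
Since $F^+(z_0(x))=F(x)$, we have $H(z_0(x))>H(z_r(y))$ throughout $A\times B$.

Pass this rectangle down the formula, preserving the strict inequality at the current node. At a maximum, split the set of $x$ according to the first child attaining the maximum at $z_0(x)$. At a minimum, split the set of $y$ according to the first child attaining the minimum at $z_r(y)$. At a unary map, pass to its argument.

This partitions $A\times B$ into at most $L$ Borel rectangles. On each one, a fixed coordinate of $z_0(x)$ exceeds the same coordinate of $z_r(y)$. Hence $|x_i-y_i|>r$ there for a fixed $i$. Summing Theorem 4(b) over the rectangles and applying Theorem 4(a) gives
$$\frac{\nu(A)+\mu(B)}2\le\frac12+Le^{-r^2t/3}. \tag{8}$$
Certified positive examples lie in $A$, and certified negative examples lie in $B$. ∎

**Theorem 2.** Write $\lambda=\lambda(F)$. The range of $F$ has diameter at most $2\lambda$, which gives (a) and the first claim of (b) when $r_0>1$. So assume $r_0\le1$.

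We have $F^+(z_{r_0/2}(y))\le F(y)+\lambda r_0/2$. Apply (8) to $F-\theta$, with radius and relative margin both $r_0/2$. If the constant in $r_0$ is large enough, then for every real $\theta$,
$$\nu(F>\theta)+\mu(F\le\theta-\lambda r_0)\le1+2/d.$$
Taking $\theta=0$ proves (a). Integrating over $\theta\in[\min F,\max F]$ gives
$$\mathbb E_\nu F\le\mathbb E_\mu F+\lambda r_0+4\lambda/d.$$
The same argument applies to $-F$, and $4/d\le r_0$. This proves the first claim of (b). If $|F-\rho|\le1/10$, then Proposition 1 gives $\mathbb E_\mu F-\mathbb E_\nu F\ge(1-0.95^{40})/3-1/5>0.09$, which proves the second. ∎

## E Proof of Theorem 5

Take $s=\lfloor c(r^3d)^{1/7}\rfloor$ and Gaussian noise with $\sigma=r/(6\sqrt s)$. We may assume $s\ge2$, since otherwise the bound is trivial. For small enough $c$, Theorem 4(c) applies. Put $\eta=e^{-s/2}$.

For each $y$, define a signed measure by
$$m_y(f)=\mathbb E_{x\sim\nu}[f(x)\Phi(x,y)].$$
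Let $f$ take values in $[0,1]$. By (3) and duality, $y\mapsto m_y(f)$ has norm at most $1$ in $L^2(\mu)$. Theorem 4(c) with $g(y)=1[m_y(f)<-\eta]$ gives
$$\mu\{y:m_y(f)<-\eta\}\le13e^{-s/2}. \tag{9}$$

**Cells and test functions.** For each $I$, partition $\Omega$ according to a grid of side $\varepsilon/4$ for $\varphi_I$. This gives at most $M=(5\Lambda/\varepsilon)^k$ nonempty *$I$-cells*. For each cell $Z$, fix $p_Z\in\varphi_I(Z)$. An *event* is a cell or the set $A=\{F>0\}$.

For every event $E$, every $I$-cell $Z$ and every $j\in I$, consider the $[0,1]$-valued functions
$$1_{Z\setminus E},\qquad\tfrac12\,1_{E\cap Z}\Big(1\pm\frac{4(\varphi_j-p_{Z,j})}\varepsilon\Big).$$
There are at most $Q=(2k+1)(n^kM+1)^2$ of them. Call $y$ *good* if $m_y(f)\ge-\eta$ for all these functions. By (9), the bad points have measure at most $13Qe^{-s/2}$.

Fix a good $y$ and write $m=m_y$. Then
$$-2\eta\le m(E\cap Z)\le m(Z)+\eta,\qquad|m(1_{E\cap Z}(\varphi_j-p_{Z,j}))|\le\frac\varepsilon4\big(m(E\cap Z)+2\eta\big). \tag{10}$$
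When $m(E)>0$, put $v(E)=m(1_E\varphi)/m(E)$. This vector satisfies every affine equation valid on $\varphi(\Omega)$, so it lies in $\operatorname{aff}\varphi(\Omega)$.

**An averaging claim.** Let $\Gamma=12M\Lambda/\varepsilon$. Suppose that $\theta\ge\eta$ and $m(E)\ge\Gamma\theta$. Fix $I$, and call an $I$-cell *heavy* if $m(E\cap Z)\ge2\theta$. We claim that heavy cells satisfy $m(Z)\ge\theta$, and that
$$\operatorname{dist}\big(v(E)_I,\ \operatorname{conv}\{p_Z:Z\text{ heavy}\}\big)\le\varepsilon/2. \tag{11}$$

The first assertion follows from (10). The other cells have $|m(E\cap Z)|\le2\theta$, so at least one cell is heavy. Let $\bar p$ be the average of the heavy $p_Z$ with weights proportional to $m(E\cap Z)$. For $j\in I$,
$$m(E)\big(v(E)_j-\bar p_j\big)=\sum_Zm\big(1_{E\cap Z}(\varphi_j-p_{Z,j})\big)+\sum_{Z\text{ not heavy}}m(E\cap Z)(p_{Z,j}-\bar p_j).$$
By (10), the absolute value of the right side is at most
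$$\frac\varepsilon4\big(m(E)+2M\eta\big)+2M\theta\Lambda\le\frac\varepsilon2\,m(E).$$
This proves (11).

**Induction over the rounds.** We show that for every event $E$,
$$m(E)\ge\Gamma^{\ell+1}\eta\quad\Longrightarrow\quad v(E)\in K_\ell. \tag{12}$$

For $\ell=0$, let $Z$ be an $\{i\}$-cell with $i\le d$. Each term of $1_Z\Phi$ involves at most $t+1$ coordinates of $x$, so we may replace $\nu$ by $\mu$ in computing $m(Z)$. This gives $m(Z)=T1_Z(y)$.

If $|p_Z-y_i|>r-\varepsilon/2$, then $|x_i-y_i|>r/4$ throughout $Z$. In that case
$$m(Z)\le2e^{-r^2/(32\sigma^2)}<\eta,$$
so $Z$ is not heavy for $\theta=\eta$. Now (11) gives $|v(E)_i-y_i|\le r$. Hence $v(E)\in K_0$.

Assume (12) for $\ell$, and let $m(E)\ge\Gamma^{\ell+2}\eta$. Then $v(E)\in K_\ell$. Apply the claim with $\theta=\Gamma^{\ell+1}\eta$. Every heavy $I$-cell $Z$ has $v(Z)\in K_\ell$ by the induction hypothesis. Applying (10) with $E=Z$ shows that $p_Z$ is within $3\varepsilon/4$ of $v(Z)_I$. Thus $p_Z\in G_{I,\ell}$, and (11) gives $v(E)\in K_{\ell+1}$.

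**Conclusion.** Suppose that $y$ is good and $m_y(A)\ge\Gamma^{R+1}\eta$. Then $v(A)\in K_R$. Apply the claim with $E=A$, $I=\{n\}$ and $\theta=\eta$. Every heavy cell meets $A$, so it has $p_Z>-\varepsilon/4$. By (11), $v(A)_n>-\varepsilon$, and $y$ is not certified negative.

All certified negative examples therefore lie in the Borel set
$$B=\{y\text{ bad}\}\cup\{y:m_y(A)<\Gamma^{R+1}\eta\}.$$
By soundness, all certified positive examples lie in $A$. Theorem 4(a) and Cauchy–Schwarz give
$$\frac{\nu(A)+\mu(B)-1}2\le\mathbb E_{y\sim\mu}[m_y(A)1_B(y)]\le\Gamma^{R+1}e^{-s/2}+\sqrt{13Q}\,e^{-s/4}.$$
The right side is at most $(n\Lambda/\varepsilon)^{CkR}e^{-s/4}$. ∎

## F Proof of Theorem 6

Let $\varphi$ list all inputs, pre-activations and activations. Take
$$k=2,\qquad R=D+1,\qquad\Lambda=2w^{D+1},\qquad\varepsilon=\min\{r,\ \gamma(7w)^{-D-1}\}.$$
Let $P_\ell$ be the set of values of $h^\ell$ that are feasible in the optimal single-neuron relaxation of the first $\ell$ layers. We claim that the $h^\ell$ part of every $v\in K_{\ell+1}$ is within $e_\ell=(7w)^\ell\varepsilon$ of $P_\ell$.

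For $\ell=0$, the input part of $v\in K_1$ lies in the box around $y$ and within $\varepsilon$ of $\Omega$. Clipping it gives a point of $P_0$.

Assume the claim for $\ell-1$, and put $e=e_{\ell-1}$. Fix a neuron $(z,h)$ of layer $\ell$, with exact bounds $[l,u]$ and convex hull $H$. Throughout $K_\ell$, its pre-activation is within $we$ of $[l,u]$. For the pair $I=(z,h)$, every point of $G_{I,\ell}$ is therefore within $we+\varepsilon$ of $H$. So for $v\in K_{\ell+1}$, the pair $v_I$ is within $we+2\varepsilon$ of some $(z',h')\in H$.

Choose one point of $P_{\ell-1}$ within $e$ of the corresponding part of $v$, and let $\hat z\in[l,u]$ be the pre-activation it produces. Then $|\hat z-z'|\le2we+2\varepsilon$. The upper and lower boundaries of $H$ are the concave and convex envelopes of a $1$-Lipschitz function on an interval, so they are $1$-Lipschitz. Hence some $(\hat z,\hat h)\in H$ has $|\hat h-h'|\le|\hat z-z'|$.

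Doing this for every neuron of the layer gives a point of $P_\ell$ within $3we+4\varepsilon\le e_\ell$ of the $h^\ell$ part of $v$. This proves the claim.

The output coordinate of every $v\in K_{D+1}$ is thus within $we_D\le\gamma/7$ of an output feasible in the single-neuron relaxation. A single-neuron certificate with margin $\gamma$ therefore implies $bv_n\ge6\gamma/7\ge\varepsilon$ throughout $K_{D+1}$. Theorem 5 gives the stated bound. ∎
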